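# Discrete chaos with diffusive delays generates a 1/n covariance spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In visual cortex, the variance of the $n$-th principal component of the responses to natural images falls roughly as $1/n$. It has been proposed that chaos in networks with discrete signaling is responsible. Can chaos produce this exponent without inheriting it from the stimuli and without tuning? We prove that it can. We study random binary networks with Gaussian couplings and independent synaptic delays, at a fixed readout time, with the same update times for all stimuli, and with the size $N\to\infty$ taken first. Suppose that short delays are as rare as short first-passage times of a diffusion. Then stimuli uniform on a sphere of any fixed dimension give limiting eigenvalues $\lambda_n/N$ of order $1/(n\log^2 n)$. Ensembles of nearly identical, sufficiently distinct stimuli, including white ones, give $\lambda_n=(N/n)^{1-o(1)}$ with high probability at ranks that are a small fixed fraction of $N$. If a delay below $w$ instead has probability of order $w^a$, the two exponents are $1+1/[(2a+2)D]$, with $D$ the stimulus dimension, and $1-1/(a+2)$. No exponent depends on the coupling strength or the readout time.

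## I. Introduction

Population responses in visual cortex have no characteristic dimension. For natural images, their covariance eigenvalues follow a power law with exponent close to one [1]. A mechanistic account of this observation has to explain both the power law and its exponent.

Bauer, Keup, Kadmon and Helias [2] proposed that the explanation lies in the chaos of networks with all-or-none signals. In such networks a small distance between two trajectories grows at a rate proportional to its square root [3,4]. The kernel of the network therefore jumps at perfect overlap, and the code is locally rough. In the effective model of Ref. [2], however, the rough part is white. An exponent near one is obtained by presenting natural images, which already have a power-law spectrum, and choosing the ratio of recurrent to feedforward drive. This leaves open whether chaos itself can select the exponent.

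Other network mechanisms fall mainly into three groups. Linear networks develop power laws near an instability [5–9], and chaotic rate networks do so when their equivalent linear network is close to one [10,11]. A layer of random features can pass on the power law of its input [12]. Finally, a non-smooth activation gives a power law whose exponent depends on the stimulus dimension [13,14].

We show that discrete chaos selects the exponent through the distribution of the shortest transmission delays. For delays of first-passage type the exponent is one, for every coupling strength and in two different regimes. The first concerns the leading eigenvalues for widely spread stimuli. The second concerns the rough part of the code. That part is invisible in the spectrum of the mean-field kernel, and resolving it requires control of the finite network at order $N^{-1/2}$.

Section II defines the model. Section III states the theorems and explains the mechanism, and Sec. IV discusses their scope. The appendices contain the proofs.

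## II. Background

### A. Discrete signaling with distributed delays

There are $N$ neurons with states $\phi_i\in\{-1,1\}$ and inputs
$$h_i(u)=\sum_{j=1}^N J_{ij}\,\phi_j\big((u-\ell_{ij})^-\big)+\theta_i .$$
Each neuron has a Poisson clock of rate one. When the clock rings, $\phi_i$ is set to $\operatorname{sign}h_i$.

The couplings are $J_{ij}\sim\mathcal N(0,g^2/N)$ with $g>0$, and the static inputs are $\theta_i\sim\mathcal N(0,g_V^2)$ with $g_V\ge0$. The delays $\ell_{ij}\ge 0$ have distribution function $\kappa(w)=\Pr(\ell_{ij}\le w)$. All these variables and the clocks are independent. With zero delays this is the Heaviside Glauber network of Ref. [2].

We consider two classes of delays. Here $A\asymp B$ means that $A/B$ lies between two positive constants.

- **(P) Polynomial onset:** $\kappa(w)\asymp w^a$ on $(0,1]$, with $a\ge0$. Zero delays have $a=0$, exponential delays have $a=1$, and gamma delays give every $a>0$.
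- **(D) Diffusive onset:** $\log(1/\kappa(w))\sim\beta w^{-b}$ as $w\to0$, with $\beta,b>0$. First-passage times of Brownian motion with nonnegative drift have $b=1$.

A stimulus $x\in\{-1,1\}^N$ is imprinted by setting $\phi_x(u)=x$ for $u\le0$. The couplings, static inputs, delays and clocks are the same for all stimuli. The response $\phi_x(t)$ is thus a deterministic function of $x$. The readout time $t>0$ is fixed throughout.

### B. Covariance spectra and kernels

Let the stimulus have law $\mu$. For a given network, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}_{x\sim\mu}\phi_x(t)$. Their sum is at most $N$.

We identify kernels with integral operators on $L^2(\mu)$. Let $\mathcal C$ be the projection that removes the mean, and write $\tilde\psi=\mathcal C\psi$. Let $d(u)=d_{xx'}(u)$ be the fraction of neurons at which $\phi_x(u)$ and $\phi_{x'}(u)$ differ. The nonzero $\lambda_n$ are the nonzero eigenvalues of $K(t)$, where
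$$K(u)=\sum_i\tilde\phi_i(u)\otimes\tilde\phi_i(u)=N\,\mathcal C\,[1-2d(u)]\,\mathcal C. \tag{1}$$

### C. Two-replica mean-field equation

Put $\gamma=g^2/(g^2+g_V^2)$. A neuron with independent Gaussian weights separates two input patterns at distance $d$ with probability
$$F(d)=\tfrac1\pi\arccos(1-2\gamma d)=\tfrac2\pi\arcsin\sqrt{\gamma d}\asymp\sqrt d .$$
With delays, the two-replica equation of Refs. [3,4] becomes
$$\dot\Psi=-\Psi+F(\kappa*\Psi),\qquad(\kappa*\Psi)(u)=\int\Psi(u-\ell)\,\mathrm d\kappa(\ell).\tag{2}$$
Appendices A and B derive it for the quenched network.

Under (P) or (D), Eq. (2) has exactly one solution $\delta$ that vanishes for $u\le0$ and is positive for $u>0$. The jump of the kernel is $2\delta(t)$. We write
$$v=\kappa*\delta,\qquad f=F(v),$$
so that $f$ is the rate at which new differences are created.

## III. Results

Constants may depend on $t$, $\gamma$ and $\kappa$, and on the parameters $D$ and $\eta$ below.

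### A. Diffusive delays give exponent one in every stimulus dimension

**Theorem 1.** *Fix $D\ge1$. Let $\xi$ be uniform on the sphere $S^D$ and let $x=\operatorname{sign}(V\xi)$, where $V$ is an $N\times(D+1)$ standard Gaussian matrix, drawn independently of the network and then held fixed. Under (P) or (D), $\lambda_n/N$ converges in probability to a constant $\bar\lambda_n$ for every fixed $n$. For $n\ge2$,*
$$\bar\lambda_n\asymp\frac1{n\,(\log n)^{1+1/b}}\quad\text{under (D)},\qquad\quad\bar\lambda_n\asymp n^{-1-\frac1{(2a+2)D}}\quad\text{under (P)}.$$

The proof is in Appendix E. Its idea is that an initial distance $\epsilon$ gives a pair of trajectories a head start along the curve $\delta$. Under (D), the head start is of order $(\log1/\epsilon)^{-1/b}$. The kernel then varies only logarithmically with distance, and the dimension drops out of the exponent.

### B. The rough part of the code has a power law of its own

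The jump of the kernel does not contribute to $\bar\lambda_n$, because its variance is spread over a diverging number of components. To isolate it, we use ensembles of nearly identical stimuli.

A deterministic sequence of ensembles $\mu=\mu_N$ is *local* if, for some $H_N=o(N)$, two independent stimuli satisfy
$$\log^2N\le\#\{i:x_i\ne x_i'\}\le H_N\quad\text{with probability }1-o(1/N).$$
One example flips each bit of a fixed pattern independently with probability $p_N\to0$, where $Np_N\ge\log^3N$. Its input covariance is a multiple of the identity.

**Theorem 2.** *Fix $\eta>0$ and $\epsilon\in(0,1)$. There are $c,C,\rho_0>0$ such that, for every local ensemble and every fixed $\rho\in(0,\rho_0)$, the following holds with probability at least $1-\eta-o(1)$ as $N\to\infty$.*

1. *Under (D),*
$$\rho^{-1+\epsilon}\le\lambda_{\lceil\rho N\rceil}\le\rho^{-1}.$$
2. *Under (P) with $a>0$,*
$$c\,\rho^{-\nu}\le\lambda_{\lceil\rho N\rceil}\le C\rho^{-\nu},\qquad\nu=1-\frac1{a+2}.$$
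3. *Under (P) with $a=0$, the bounds in item 2 hold after each is weakened by a factor $\sqrt{\log(1/\rho)}$.*

Thus every exponent in $[1/2,1]$ occurs, and the exponent is the same for all local ensembles. As short delays become rarer, the exponent of Theorem 1 approaches one from above and that of Theorem 2 approaches it from below.

### C. Early flips become the leading components

By time $s$, of order $N\delta(s)$ neurons depend appreciably on which stimulus of a local ensemble was shown. Each supplies a new direction in $L^2(\mu)$. A flip at time $s$ advances the cascade by a time of order $1/[Nf(s)]$, so its variance is amplified by about $1/f(s)$. This suggests $\lambda_{N\delta(s)}\approx1/f(s)$. Under (D), $f$ and $\delta$ agree on a logarithmic scale, which gives exponent one.

To make this precise, let $R(\cdot,s)$ solve
$$\dot y=-y+F'(v)\,\kappa*y,\qquad y(s)=1,\quad y=0\text{ before }s.\tag{3}$$
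Let $R^\circ\le R$ be the solution with $F'(v(u))$ replaced by $e^{-u}F'(v(u))$. It describes amplification through first updates only. Set
$$\Lambda(s)=R^\circ(t,s),\qquad W(s)=\int_s^t\frac{\mathrm du}{f(u)}.$$

**Proposition 3.** *Assume (P) or (D), and fix $\eta>0$. There are $c,C>0$ such that the following hold for every local ensemble and all fixed $s\in(0,t)$ and $\rho\in(0,1)$.*

*(a) $\limsup_N\mathbb E\lambda_{\lceil\rho N\rceil}\le s/\rho+C\sqrt{W(s)/\rho}$.*

*(b) With probability at least $1-\eta-o(1)$, the number of eigenvalues above $c\Lambda(s)$ is at least*
$$cN\min\{\delta(s),\ \delta(s)^2\Lambda(s)^2/W(s)\}.$$

**Proposition 4.** *As $s\to0$:*

- *under (P), $\delta(s)\asymp s^{a+2}$, $f(s)\asymp s^{a+1}$ and $\Lambda(s)\ge c/f(s)$;*
- *under (D), $\log(1/\delta(s))\sim\log(1/f(s))\sim\alpha s^{-b}$ for some $\alpha>0$, and $\Lambda(s)\ge\delta(s)^{-1+o(1)}$.*

Proposition 4 is proved in Appendix C and Proposition 3 in Appendix D.

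*Proof of Theorem 2.* Under (D), we have $W(s)\le t/f(s)$ because $f$ is nondecreasing. Proposition 3(b) therefore gives $N\delta(s)^{1+o(1)}$ eigenvalues above $\delta(s)^{-1+o(1)}$. Choose $s$ with $\delta(s)=\rho^{1-\epsilon/2}$. The upper bound follows from $\sum_n\lambda_n\le N$.

Under (P) with $a>0$, we have $W(s)\asymp s^{-a}$. Apply (a) and Markov's inequality with $s=\rho^{1/(a+2)}$. Apply (b) with $s$ a large constant multiple of this value.

For $a=0$, we have $W(s)\asymp\log(1/s)$. Take $s=\sqrt\rho$ in (a), and a large multiple of $\sqrt{\rho\log(1/\rho)}$ in (b). ∎

## IV. Discussion

Chaos with discrete signaling can generate a power-law spectrum that is absent from its input. For diffusive delays the exponent is one, without adjustment of the coupling, the static input or the readout time. This supports the link between chaos and spectra proposed in Ref. [2]. It also shows that the rough part of the code is far from white.

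The mechanism combines two older ideas. Errors reach macroscopic size in finite time, as in Lorenz's cascade [15]. Rare early events have the largest consequences, as in the Luria–Delbrück experiment [16].

The theorems have definite limits. They take $N\to\infty$ first, and their constants are not uniform in the readout time. They do not cover a strictly positive minimal delay. They also concern a deterministic network, whereas Ref. [1] estimates the part of the response that repeats across trials. That part has steeper spectra for low-dimensional stimuli, which Theorem 1 does not reproduce under (D). We have therefore proved that discrete chaos suffices for exponent one, not that cortex uses this mechanism. How much of the spectrum survives independent noise across trials remains open.

## Appendix A: Closure of the two-replica equation

Call $(J_{i\cdot},\ell_{i\cdot},\theta_i)$ the *row* of neuron $i$. The rows are independent with a common law $\mathsf P$. A row is not used until its neuron first rings.

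Fix two stimuli and a time $u\le t$. Let $d^*(u)$ be the fraction of neurons whose inputs have different signs in the two replicas. Let $\mathcal T$ be the $\sigma$-field generated by the clocks and by both trajectories up to $u$. These trajectories determine the set $B$ of rows that would give different signs at time $u$. Put $p=\mathsf P(B)$.

Replacing $d^*$ by $p$ is the annealed approximation [17]. We justify it using the fact that a neuron reveals only two bits of its row per update. The product structure in the proof is the rectangle property of communication protocols [18].

**Lemma A.** *The following hold uniformly in the two stimuli and in $u\le t$.*

*(a) There is a $\mathcal T$-measurable $\chi$ with $\mathbb E\chi^2\le e^{3t}/N$ and*
$$\mathbb E[(d^*-p)^2\mid\mathcal T]\le\chi^2p+(2p+\chi^2)/N.$$

*(b) For each $\eta>0$, $\Pr(|d^*-p|>\eta)\le Ce^{-cN}$.*

*Proof.* Condition on the clocks and reveal the updated states in chronological order, two bits per ring. Given the earlier bits, each bit is a known function of the row of the neuron that writes it. Hence the rows stay conditionally independent. Row $i$ has a density $\pi_i=1_{A_i}/\mathsf P(A_i)$ with respect to $\mathsf P$.

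When neuron $i$ writes a bit, $A_i$ is split in two and no other density changes. The conditional mean of $\pi_i$ is preserved. The conditional mean of $\|\pi_i\|^2=1/\mathsf P(A_i)$ at most doubles, where norms are in $L^2(\mathsf P)$.

Let $b_i$ be the number of bits that neuron $i$ has still to write up to time $u$. For a group $I$ of $n$ neurons, it follows that
$$Z_I=\frac1{n^2}\Big[\sum_{i\in I}2^{b_i}\|\pi_i\|^2+\sum_{i\ne j\in I}\big(\langle\pi_i,\pi_j\rangle-1\big)\Big]\ \ge\ \chi_I^2:=\Big\|\frac1n\sum_{i\in I}\pi_i-1\Big\|^2$$
is a nonnegative supermartingale. Its initial value, averaged over the clocks, is $e^{3u}/n$.

Given $\mathcal T$, the quantity $d^*$ is an average of independent indicators. By Cauchy–Schwarz, the average of their means over $I$ differs from $p$ by at most $\chi_I\sqrt p$. Take $I$ to be all neurons. The conditional mean of $d^*$ is then at most $2p+\chi_I^2$, and its conditional variance is at most $1/N$ times that mean. This proves (a).

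For (b), form $M=\lfloor N/n\rfloor$ disjoint groups. Each bit changes at most one $Z_I$, so $\prod_I(1+Z_I)$ is a supermartingale. Since the clocks are independent,
$$\mathbb E\prod_I(1+\chi_I^2)\le(1+e^{3t}/n)^M.$$
The probability that more than $\eta M$ groups have $\chi_I>\eta$ is therefore at most $(1+e^{3t}/n)^M(1+\eta^2)^{-\eta M}$. This is exponentially small for a large fixed $n$. Otherwise $|\mathbb E[d^*\mid\mathcal T]-p|\le2\eta+n/N$. Apply Hoeffding's inequality and rescale $\eta$. ∎

For independent new delays $\ell_j$, let $\hat v$ be the fraction of neurons $j$ that differ at time $u-\ell_j$. Given the trajectories, $\hat v$ is an average of independent indicators with mean $\kappa*d$. Moreover, $p=\mathbb E_\ell F(\hat v)$.

As $F$ is $\frac12$-Hölder, $p-F(\kappa*d)=O(N^{-1/4})$. By Taylor's formula, the error is $O(1/N)$ when $\kappa*d$ lies in a fixed compact subset of $(0,1)$.

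The exact dynamics of the distance is
$$d(u)=d(0)+\int_0^u\big[-d+F(\kappa*d)+\varepsilon\big]\,\mathrm dw+m(u),\qquad\varepsilon=d^*-F(\kappa*d).\tag{4}$$
Here $m$ is a martingale with jumps $\pm1/N$, which occur at total rate at most $\min\{N,N(d+d^*)\}$. The exponential martingale inequality and Lemma A(b) give, for each $\eta>0$,
$$\Pr\Big(\sup_{u\le t}|m(u)|+\int_0^t|\varepsilon|\,\mathrm du>\eta\Big)\le Ce^{-cN}.\tag{5}$$

## Appendix B: The mean-field curve and its fluctuations

In Appendices B and D the ensemble is local. Probabilities that involve $d$ include the draw of two independent stimuli.

### Convergence to the positive solution

We use the following comparison principle for Eq. (2). If the difference $E$ of two solutions is nonnegative before time $0$ and positive at $0$, it stays positive. Indeed, $F$ is increasing, so $\dot E\ge-E$ as long as $E\ge0$.

Suppose $\Psi$ and $\Psi'$ have zero history and $\Psi>0$ after time $0$. Comparison gives $\Psi(\cdot+\sigma)\ge\Psi'$ for every $\sigma>0$. Thus a positive solution $\delta$ is unique, nondecreasing, and maximal among solutions with zero history.

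Since $F(1/2)\le1/2$, we have $\delta(u)\le(1-e^{-u})/2$. Since $f$ is nondecreasing, $\delta(u)\le(1-e^{-u})f(u)$. Consequently, for $u>0$,
$$e^{-u}f(u)\le\dot\delta(u)\le f(u)\le\tfrac12,\qquad F'(v)\asymp1/f.\tag{6}$$
The nonnegative function $\dot\delta$ solves the linear equation in (3). Hence
$$R(u',u)\le\dot\delta(u')/\dot\delta(u)\le C/f(u),\qquad 0<u\le u'\le t.\tag{7}$$

**Lemma B1.** *The solution $\delta$ exists, and for each $\eta>0$,*
$$\Pr\big(\sup_{u\le t}|d(u)-\delta(u)|>\eta\big)=o(1/N).$$

*Proof.* We first claim that for each $u>0$ there is $c(u)>0$ such that $d\ge c(u)$ on $[u,t]$ with probability $1-o(1/N)$. The argument parallels that for explosion of branching random walks [19].

Both (P) and (D) imply $\kappa(w)\ge\exp(-w^{-B_0})$ for some $B_0>0$ and all small $w$. Put
$$\epsilon_0=\frac{e^{-t}\log^2N}{2N},\quad\epsilon_{j+1}=\epsilon_j^{4/5},\quad w_j=\Big(\frac18\log\frac1{\epsilon_j}\Big)^{-1/B_0},\quad t_{j+1}=t_j+2w_j,$$
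with $t_0=0$. Stop when $\epsilon_j$ first exceeds a small constant $\epsilon_*$. The total time is at most $C(\log1/\epsilon_*)^{-1/B_0}$, which is less than $u$ for small $\epsilon_*$.

Call a neuron *settled* at a given time if it differs between the replicas and does not ring again up to time $t$. With probability $1-o(1/N)$, the following two statements hold:

- at least $N\epsilon_0$ neurons are settled at time $0$;
- for every $j$, at least $cNw_j$ neurons ring exactly once in $[0,t]$, and do so in $(t_j+w_j,t_{j+1}]$.

Condition on the clocks and reveal rows in order of first use. Suppose $\lceil N\epsilon_j\rceil$ neurons are settled at $t_j$. For a new row used after $t_j+w_j$, their contribution $\hat v'$ to $\hat v$ is at most $2\epsilon_j$. Its mean is at least $\epsilon_j\kappa(w_j)\ge\epsilon_j^{9/8}$.

Since $F(\hat v)\ge c\hat v'/\sqrt{\epsilon_j}$, the new neuron separates the replicas with conditional probability at least $c\epsilon_j^{5/8}$. By Chernoff's bound, at least $cNw_j\epsilon_j^{5/8}\ge N\epsilon_{j+1}$ neurons are settled at $t_{j+1}$, except with probability $\exp(-cN^{1/5})$. There are $O(\log\log N)$ steps, so the claim follows.

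Now take any sequence of paths for which $d(0)$ and the error in (5) tend to zero, and which eventually satisfy the claimed lower bound for each rational $u$. By (4) and Arzelà–Ascoli, every subsequence has a further subsequence that converges uniformly to a positive solution with zero history. This proves existence, and uniqueness identifies the limit as $\delta$.

It follows by contradiction that finitely many of these conditions, with a fixed tolerance, force $\sup|d-\delta|\le\eta$. They hold with probability $1-o(1/N)$. ∎

Lemma A(a), Lemma B1 and the Taylor bound for $p$ give
$$N\,\mathbb E\varepsilon(u)^2\le Cf(u)+o(1),\tag{8}$$
uniformly on $[s,t]$ for fixed $s>0$. Here we apply Lemma A(a) on the event that $d$ is close to $\delta$ up to time $u$, and use $|\varepsilon|\le1$ on its complement.

### Continuation from a finite time

We continue the actual history $d(u)$, $u\le s$, by Eq. (2). In the variable $Q=1-2\Psi$, the equation reads
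$$Q(u)=e^{-(u-s)}Q(s)+\int_s^ue^{-(u-w)}\,\tfrac2\pi\arcsin\big(1-\gamma+\gamma\,\kappa*Q(w)\big)\,\mathrm dw.\tag{9}$$
The nonlinearity is a power series with nonnegative coefficients that sum to one, as for the compositional kernels of Ref. [20]. The history consists of positive semidefinite kernels with unit diagonal.

Iterate (9), starting from $Q=0$ after time $s$. By the Schur product theorem, the iterates increase in the semidefinite order $\preceq$, and their diagonals are at most one. They converge to a solution
$$Q^s=1-2\Psi^s\succeq0.$$
On the diagonal $x=x'$, the iterates of $\Psi^s$ start from $1/2$ and dominate $\delta(\cdot-s)$. By maximality, $\Psi^s_{xx}(u)=\delta(u-s)$.

**Lemma B2.** *Fix $s\in(0,t)$ and let $E=d-\Psi^s$. Uniformly in $u\le t$,*
$$N\,\mathbb EE(u)^2\le CW(s)+o(1),\qquad N\,\mathbb EE(u)^4=o(1),$$
*where $C$ does not depend on $s$.*

*Proof.* The function $F$ is smooth near $v([s,t])$. On the event $\sup|d-\delta|\le\eta$, with $\eta$ small, Gronwall's inequality gives $\sup|\Psi^s-\delta|\le C_s\eta$. Put
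$$\zeta=F(\kappa*d)-F(\kappa*\Psi^s)-F'(v)\,\kappa*E.$$
On this event $|\zeta|\le C_s\eta\,\kappa*|E|$. Its complement has probability $o(1/N)$, and there $|\zeta|\le C_s$.

Variation of constants in (4) gives
$$E(u)=\int_s^uR(u,w)\,\big[\mathrm dm(w)+(\varepsilon+\zeta)(w)\,\mathrm dw\big].$$
By (7), the martingale term has second moment at most $(CW(s)+o(1))/N$. By (7) and (8), so does the term with $\varepsilon$, because $(\int_s^tf^{-1/2})^2\le tW(s)$. The term with $\zeta$ has second moment at most
$$C_s\eta^2\sup_u\mathbb EE(u)^2+o(1/N),$$
which is absorbed for small $\eta$. This proves the first bound.

Finally, $\mathbb EE^4\le C_s\eta^2\,\mathbb EE^2+o(1/N)$, and $\eta$ is arbitrary. ∎

## Appendix C: Short-time growth and amplification

We prove Proposition 4. Let $y=R^\circ(\cdot,s)$. Both $\delta(u)$ and $e^uy(u)$ are nondecreasing. Keep only delays up to $w$ and integrate over a final interval of length $\sigma$. On bounded time intervals this gives
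$$\delta(u+w+\sigma)\ge c\,\sigma\sqrt{\kappa(w)\delta(u)},\tag{10}$$
$$y(u+w+\sigma)\ge\frac{c\,\sigma\,\kappa(w)\,y(u)}{f(u+w+\sigma)}\qquad(u\ge s).\tag{11}$$

### Polynomial onset

From $\delta(u)\le uf(u)\le u\sqrt{\kappa(u)\delta(u)}$ we get $\delta(u)\le Cu^{a+2}$.

For $\epsilon>0$, let $I_\epsilon=\inf_{0<u\le1}\delta(u+\epsilon)/u^{a+2}>0$. Splitting $u$ into three equal parts in (10) gives $I_\epsilon\ge c\sqrt{I_\epsilon}$, with $c$ independent of $\epsilon$. Hence $\delta(u)\asymp u^{a+2}$. Since
$$\kappa(u/2)\delta(u/2)\le v(u)\le\kappa(u)\delta(u),$$
we also have $f(u)\asymp u^{a+1}$.

By (6), on $(0,t]$,
$$(1-e^{-u})F'(v)\,\kappa*\dot\delta\le Cu\kappa(u)\le C_1\dot\delta.$$
Thus $y_*=e^{-C_1u}\dot\delta$ is a subsolution of the equation for $R^\circ$. Its history before $s$ is at most $f(s)$. Put $G(u)=R^\circ(t,u)e^{-u}F'(v(u))$. Then
$$y_*(t)\le f(s)\Big[\Lambda(s)+\int_s^tG(u)\kappa(u)\,\mathrm du\Big].$$
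On $[s,2s]$ we have $R^\circ(t,u)\le e^{u-s}\Lambda(s)$ and $F'(v)\kappa\le C/u$. This part of the integral is therefore at most $C\Lambda(s)$.

On $[2s,t]$ we have $\kappa(u)\le C\kappa(u-s)$. Variation of constants for $y-e^{-(\cdot-s)}1_{[s,\infty)}$ gives
$$\Lambda(s)\ge e^{-t}\int_s^tG(u)\kappa(u-s)\,\mathrm du,$$
so this part is also at most $C\Lambda(s)$. As $y_*(t)>0$, we conclude that $\Lambda(s)\ge c/f(s)$.

### Diffusive onset

Set $r=2^{-1/(b+1)}$ and $\alpha=\beta/[2(1-r)^{b+1}]$. Then
$$\alpha r^{-b}+\beta(1-r)^{-b}=2\alpha,\qquad r^{-b}<2.\tag{12}$$
Given $\alpha'>\alpha$, choose a small $\sigma>0$ with $\alpha'r^{-b}+\beta(1-r-\sigma)^{-b}<2\alpha'$. Let
$$I_\epsilon=\inf_{0<u\le1}\delta(u+\epsilon)\,e^{\alpha'u^{-b}}>0.$$
Apply (10) with the three intervals $ru+\epsilon$, $(1-r-\sigma)u$ and $\sigma u$. Again $I_\epsilon\ge c\sqrt{I_\epsilon}$, with $c$ independent of $\epsilon$. Therefore $\limsup_{u\to0}u^b\log(1/\delta(u))\le\alpha$.

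Let $\alpha_*$ be the corresponding lower limit. For every integer $M\geq1$,
$$\delta(u)^2\le v(u)\le\sum_{j=1}^M\delta(ju/M)\,\kappa\big((M-j+1)u/M\big).$$
Letting $u\to0$ and then $M\to\infty$ gives
$$2\alpha_*\ge\inf_{0<z<1}\big[\alpha_*z^{-b}+\beta(1-z)^{-b}\big]=\big(\alpha_*^{1/(b+1)}+\beta^{1/(b+1)}\big)^{b+1}.$$
This means $\alpha_*\ge\alpha$. The function $f$ has the same logarithmic asymptotics, since $\delta(u)\le f(u)\le C\delta(u+\sigma u)/(\sigma u)$ for every $\sigma\in(0,1)$.

Finally, use the intervals $ru$, $(1-r-\sigma)u$ and $\sigma u$ in (11). By (12), for each $\epsilon>0$ and $s/r\le u\le t$,
$$\log\frac{y(u)}{y(ru)}\ge\alpha\big[(ru)^{-b}-u^{-b}\big]-\epsilon u^{-b}-C_\epsilon.$$
Summing over $u=sr^{-k}\le t$, $k\ge1$, yields
$$\log\Lambda(s)\ge(\alpha-C\epsilon)s^{-b}-C_\epsilon\log(1/s).$$
Since $\epsilon$ is arbitrary, the proposition follows. ∎

## Appendix D: Spectrum of the rough component

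We prove Proposition 3. Write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The latter is the $L^2(\mu\otimes\mu)$ norm of the kernel.

### Upper bound

By (1),
$$K(t)=A-2N\mathcal CE(t)\mathcal C,\qquad A=N\mathcal CQ^s(t)\mathcal C\succeq0.$$
The trace of a centered kernel is its mean diagonal value minus its overall mean. Hence
$$\mathbb E\operatorname{tr}A/N\to2[\delta(t)-\delta(t-s)]\le s.$$
Taking the trace on the top $n$ eigenvectors of $K(t)$ gives
$$n\lambda_n\le\operatorname{tr}A+2N\sqrt n\,\|E(t)\|_2.$$
Lemma B2 now proves (a).

### Response of a neuron at its first update

Let $\mathcal F_u$ be generated by the clocks up to $u$ and the rows used by then. It determines the responses to all stimuli up to $u$, and the unused rows are independent of it. Let $\psi\in L^2(\mu)$ be the response of a new row at time $u$.

Call a random number or operator *negligible* if its expected modulus or trace norm tends to zero. The next lemma says that a new neuron both amplifies existing directions and adds a new one.

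**Lemma D.** *Fix $u\in(0,t]$. Up to negligible terms, the following hold.*

*(a) $\mathbb E[\tilde\psi\otimes\tilde\psi\mid\mathcal F_u]\succeq N^{-1}F'(v(u))\,(\kappa*K)(u)$.*

*(b) There is an event $S$, determined by $\mathcal F_u$ and the new row, whose conditional probability is a deterministic number $p_S(u)\asymp f(u)$. For every $\mathcal F_u$-measurable orthogonal projection $\Pi$ of rank at most $N+1$,*
$$\mathbb E\big[1_S\|(1-\Pi)\psi\|^2\mid\mathcal F_u\big]\ge c\,p_S(u).$$

*Proof.* Products and powers of kernels are pointwise in this proof. We use two elementary facts.

- If $y_x$ and $y'_x$ have norms at most one, their Gram kernels differ in trace norm by at most $2(\mathbb E_x|y_x-y'_x|^2)^{1/2}$.
- Multiplication by a positive semidefinite kernel with diagonal at most one does not increase the trace norm.

Both follow by factoring the kernels and using the operator inequality $\|AB\|_1\le\|A\|_2\|B\|_2$.

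Given the new delays, $\psi(x)=\operatorname{sign}(w\cdot y_x)$. Here $w$ is standard Gaussian and
$$y_x=\Big(\sqrt{\gamma/N}\,\big(\phi_{x,j}(u-\ell_j)\big)_{j\le N},\ \sqrt{1-\gamma}\Big)$$
is a unit vector. By Lemma B1, its Gram kernel $k=1-2\gamma\hat v$ converges in mean square to the constant $q=1-2\gamma v(u)\in[e^{-t},1)$.

Let $e$ be the unit vector along $\mathbb E_xy_x$. Averaging $k$ over one argument and over both shows that $y_x\cdot e\to\sqrt q$ in probability. There are thus unit vectors $z_x\perp e$ such that
$$y'_x=\sqrt q\,e+\sqrt{1-q}\,z_x\quad\text{satisfies}\quad\mathbb E|y_x-y'_x|^2\to0.$$
Put $r=z_x\cdot z_{x'}$, $k'=q+(1-q)r$ and $\psi'(x)=\operatorname{sign}(w\cdot y'_x)$. Then $k-k'$ and $\|\psi-\psi'\|$ are negligible.

For (a), the Taylor coefficients of $\arcsin$ at $q$ are nonnegative. Hence
$$\mathbb E_w\,\psi'\otimes\psi'=\tfrac2\pi\arcsin k'\succeq\frac{2(1-q)\,r}{\pi\sqrt{1-q^2}}.$$
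Now $(1-q)\mathcal Cr\mathcal C$ differs negligibly from $\mathcal Ck\mathcal C$. The average of the latter over the new delays is $(\gamma/N)\,\kappa*K$. Since $F'(v)=2\gamma/(\pi\sqrt{1-q^2})$, this proves (a).

For (b), let $\zeta=\sqrt{q/(1-q)}\;w\cdot e$ and $S=\{1\le\zeta\le2\}$. Then $p_S\asymp\sqrt{1-q}\asymp f(u)$. Given $\zeta$, Mehler's formula gives
$$\mathbb E_w[\psi'\otimes\psi'\mid\zeta]=\sum_jh_j(\zeta)^2r^j\succeq h_2(\zeta)^2r^2,$$
where $h_j(\zeta)$ are the normalized Hermite coefficients of $\operatorname{sign}(\zeta+\cdot)$. On $S$ we have $h_2(\zeta)^2=\zeta^2e^{-\zeta^2}/\pi\ge c$. The kernel $r^2$ has trace one. It therefore suffices to show that its trace on the range of $\Pi$ is negligible.

Fix $\sigma\in(0,u)$ and put $k_\sigma=1-2\gamma\,(\kappa*\Psi^\sigma)(u)$. This kernel is positive semidefinite and converges to $q$ in mean square. Its diagonal equals $1-2\gamma v(u-\sigma)\le q+\sigma$. Comparing its feature vectors with their mean gives
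$$\mathbb E\|k_\sigma-q\|_1\le2\sqrt\sigma+o(1).$$
Lemma B2 and $\mathbb E(\hat v-\kappa*d)^4=O(N^{-2})$ give $\mathbb E(k-k_\sigma)^4=o(1/N)$. Now write
$$(1-q)^2r^2=(k-k_\sigma)^2+(k'-k+k_\sigma-q)(k'+k-k_\sigma-q).$$
The trace of the first term on the range of $\Pi$ is at most $\sqrt{N+1}\,\|(k-k_\sigma)^2\|_2$ in modulus, which is negligible. The second term has expected trace norm at most $8\sqrt\sigma+o(1)$. Let $N\to\infty$ and then $\sigma\to0$. ∎

### Creation of new directions

Let $K^\circ(u)\preceq K(u)$ be the sum in (1) restricted to neurons that have rung exactly once by time $u$. Let $N_0(u)$ be the number of neurons that have not yet rung. Then $N_0(u)/N\to e^{-u}$.

Select the neurons whose first ring lies in $[s/2,s]$ and for which $S$ occurs at that ring. For each, let $\iota\in[0,1]$ be the squared distance of its response $\psi$ from the span of the constants and the previously selected responses.

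The number of selected neurons and the sum of their $\iota$ differ from their compensators by martingales of variance $O(N)$. The number selected, divided by $N$, therefore tends in probability to
$$\int_{s/2}^se^{-u}p_S(u)\,\mathrm du\ge c\int_0^sf(u)\,\mathrm du\ge c\,\delta(s).$$
By Lemma D(b) and dominated convergence, their average $\iota$ is at least a positive constant, with probability tending to one. A fixed fraction of them thus have $\iota\ge c_1>0$. Later rings occur at rate one, so a fixed fraction of these do not ring again before $s$.

Discarding functions only increases the distances $\iota$ of the remaining ones. So $K^\circ(s)$ contains the terms of $n_1\ge cN\delta(s)$ centered functions whose Gram matrix has determinant at least $c_1^{n_1}$ and trace at most $n_1$.

The product of any subset of its eigenvalues is at most $e^{n_1}$. Hence at least half of them are at least $(c_1/e)^2$. With probability tending to one, there is therefore an $\mathcal F_s$-measurable projection $\Pi$ with
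$$K^\circ(s)\succeq c_2\Pi,\qquad\operatorname{rank}\Pi=n=\lfloor c_2N\delta(s)\rfloor.\tag{13}$$
The constant $c_2>0$ does not depend on $s$. On the exceptional event put $\Pi=0$.

### Amplification of these directions

Terms enter $K^\circ$ at first rings and leave at second rings. Hence
$$\mathrm dK^\circ=\big(N_0\,\mathbb E[\tilde\psi\otimes\tilde\psi\mid\mathcal F_u]-K^\circ\big)\,\mathrm du+\mathrm dM,$$
where $M$ is an operator-valued martingale with jumps of rank one.

We have $\|\tilde\psi\otimes\tilde\psi\|_2^2\le\|\tilde\psi\|^2$. By Lemma B1, the expected rate of quadratic variation of $M$ in $\|\cdot\|_2$ is thus at most
$$N[2f+2\delta+o(1)]\le N[4f+o(1)].$$
Apply Lemma D(a), the inequality $K\succeq K^\circ1_{[s,\infty)}$, and variation of constants. Since $R^\circ\ge0$,
$$K(t)\succeq\Lambda K^\circ(s)+\mathcal M+\mathcal E,\qquad\mathcal M=\int_s^tR^\circ(t,u)\,\mathrm dM(u).$$
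Here $\Lambda=\Lambda(s)$ and $\mathbb E\|\mathcal E\|_1=o(N)$.

By (7), $\mathbb E\|\mathcal M\|_2^2\le N[CW(s)+o(1)]$. Because $\Pi$ is $\mathcal F_s$-measurable, $\operatorname{tr}\Pi\mathcal M$ has mean zero and variance $O(N)$.

Set $X=c_2\Lambda\Pi+\Pi\mathcal M\Pi$. With probability at least $1-\eta-o(1)$,
$$\Pi K(t)\Pi\succeq X+\Pi\mathcal E\Pi,\qquad\operatorname{tr}X-\|\mathcal E\|_1\ge\tfrac34c_2\Lambda n,$$
$$\|X\|_2^2\le CN\big[\delta(s)\Lambda^2+W(s)\big].$$
Let $n'$ be the number of eigenvalues of $\Pi K(t)\Pi$ above $c_2\Lambda/2$. Split $\operatorname{tr}X$ between their eigenspace and its complement in the range of $\Pi$. This gives
$$\operatorname{tr}X\le\sqrt{n'}\,\|X\|_2+\tfrac12c_2\Lambda n+\|\mathcal E\|_1.$$
Consequently,
$$n'\ge\frac{cN\,\delta(s)^2\Lambda^2}{\delta(s)\Lambda^2+W(s)}.$$
By the min–max principle, $K(t)$ has at least $n'$ eigenvalues above $c_2\Lambda/2$. This proves (b). ∎

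## Appendix E: Spectrum of the limiting kernel

We prove Theorem 1.

### The kernel

For $\epsilon\in(0,1)$, let $\Psi_\epsilon$ solve (2) with constant history $\epsilon$. It stays away from $0$ and $1$ on bounded time intervals, so it is unique.

Two stimuli at angle $\vartheta\in(0,\pi)$ have $d(0)\to\vartheta/\pi$. Equations (4) and (5) and Gronwall's inequality give $d(t)\to\Psi_{\vartheta/\pi}(t)$ in probability. On $L^2(S^D)$, bounded convergence then gives
$$\mathbb E\|K(t)/N-\mathcal Ck\mathcal C\|_2^2\to0,\qquad k(\vartheta)=1-2\Psi_{\vartheta/\pi}(t).$$
The eigenvalues therefore converge. Centering shifts ranks by at most one, so it suffices to study $k$.

The initial overlap is $\frac2\pi\arcsin(\cos\vartheta)$. Iterating (9) from time $0$ shows that
$$k(\vartheta)=\sum_{m\ge0}p_m\cos^m\vartheta,\qquad p_m\ge0,\quad\sum_mp_m\le1.$$

### Behavior at small angles

Let $\omega(\epsilon)=\Psi_\epsilon(t)-\delta(t)$. We claim that, as $\epsilon\to0$,
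$$\omega(\epsilon)\asymp\epsilon^{1/(2a+2)}\ \text{ under (P)},\qquad\omega(\epsilon)\asymp(\log1/\epsilon)^{-1/b}\ \text{ under (D)}.\tag{14}$$

For the upper bounds, choose $\sigma$ of the stated order with
$$e^{-t}\kappa(\sigma/2)\delta(\sigma/2)\ge3\epsilon.$$
Proposition 4 allows this. The difference $E=\delta(\cdot+\sigma)-\Psi_\epsilon$ is at least $-\epsilon$ before time $0$, and at least $\delta(\sigma/2)-\epsilon$ on $[-\sigma/2,0]$. As long as $\kappa*E\ge0$, we have $\dot E\ge-E$, and so
$$\kappa*E\ge e^{-t}\kappa(\sigma/2)\delta(\sigma/2)-2\epsilon>0.$$
By continuity, both $E$ and $\kappa*E$ stay positive on $[0,t]$. Hence $\omega(\epsilon)\le\sigma/2$.

For the lower bound under (D), choose $\sigma'$ with $\delta(\sigma')=\epsilon/2$. Comparison and (6) give $\omega(\epsilon)\ge\delta(t+\sigma')-\delta(t)\ge c\sigma'$, which has the stated order.

For the lower bound under (P), put $Y=\Psi_\epsilon-\delta\ge0$. For small $s$ we have $\Psi_\epsilon(s)\ge cs\sqrt\epsilon$. Taking $s$ to be a small constant multiple of $\sigma$ gives $Y(s)\ge c\sigma^{a+2}$. Since $F$ is concave on $[0,1/2]$ and $\kappa*\Psi_\epsilon\le v(\cdot+\sigma)$,
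$$\dot Y\ge-Y+F'(v(\cdot+\sigma))\,\kappa*Y.$$
Proposition 4 then gives $Y(t)\ge R(t+\sigma,s+\sigma)Y(s)\ge c\sigma$. This proves (14).

Next, $\omega$ is convex as a function of $\log\epsilon$. Indeed, $F$ is a sum of positive powers with positive coefficients. Log-convexity is preserved by sums, integrals, positive powers and limits. It is therefore preserved by the increasing Picard iteration of (2) started from $\epsilon e^{-u}$.

The derivative of a convex function lies between its neighboring secant slopes. Use secants over fixed increments of $\log\epsilon$ under (P), and over fixed ratios of $\log\epsilon$ under (D). With (14), this gives, for large $j$,
$$-2^{-j}k'(2^{-j})\asymp L_j,\qquad L_j=\begin{cases}2^{-j/(2a+2)}&\text{under (P)},\\(j+1)^{-1-1/b}&\text{under (D)}.\end{cases}\tag{15}$$

### From small angles to eigenvalues

Group the series into blocks, with masses $P_i=\sum_{4^i\le m<4^{i+1}}p_m$. We have
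$$-\vartheta k'(\vartheta)=\sum_mp_m\,m\,\vartheta\sin\vartheta\,\cos^{m-1}\vartheta.$$
At $\vartheta=2^{-j}$, the weight of a term in block $i$ is at most $C4^{-|i-j|}$, and it is at least $c$ when $i=j$. Thus (15) gives $P_i\le CL_i$. Since $L_i\le C2^{|i-j|}L_j$, distant blocks contribute little. For a fixed large $j_0$ and all large $j$, therefore,
$$\sum_{|i-j|\le j_0}P_i\asymp L_j.$$

Put $n_j=2^{jD}$. The kernel $\cos^m\vartheta$ is positive semidefinite with trace one. Its operator norm is at most $\mathbb E|\cos\vartheta|^m\le Cm^{-D/2}$.

For the lower bound, keep the blocks with $|i-j|\le j_0$. Their sum has trace at most $CL_j$ and operator norm at most $CL_j/n_j$. It is pointwise at least $cL_j$ for $\vartheta\le2^{-j}$, so its squared Hilbert–Schmidt norm is at least $cL_j^2/n_j$. It therefore has at least $cn_j$ eigenvalues above $cL_j/n_j$, and so does $k$.

For the upper bound, the blocks with $i\ge j$ together have operator norm at most $CL_j/n_j$. Partition the sphere into $O(n_j)$ cells of diameter at most $2^{-j}$. On the orthogonal complement of the cellwise constant functions, the remaining terms have trace at most
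$$C\sum_{i<j}P_i4^{i-j}\le CL_j.$$
By interlacing and Weyl's inequality, only $O(n_j)$ eigenvalues of $k$ exceed $CL_j/n_j$.

The two bounds give $\bar\lambda_n\asymp L_j/n$ for $n\asymp2^{jD}$. Inserting $L_j$ from (15) proves Theorem 1. ∎
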